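\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rmF}{\mathrm{F}}
\newcommand{\lmax}{\overline{\lambda}}
\newcommand{\lmin}{\underline{\lambda}}
\newcommand{\smin}{\underline{\sigma}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{\LARGE\bf A short proof of data-driven stabilization of controllable linear systems from finely quantized data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a controllable discrete-time linear system of dimension $n$, driven by an input that is persistently exciting of order $n+1$.
Li and Yang proved that, if the state is quantized finely enough, then a trace-regularized semidefinite program (SDP) built from the data is feasible and all its optimal solutions give stabilizing gains.
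This paper gives a short, self-contained proof.
Feasibility is reduced to one inequality that is linear in a Gram matrix, and stability is read off from the objective value.
The same argument shows that optimal solutions pass their data-based stability test, and gives a closed-form error threshold independent of the initial state.
For gains that pass the test and sufficiently many quantization cells, we also recover their convergence rate under quantized feedback from the triangle inequality.
\end{abstract}

\section{Introduction}\label{sec:intro}
A single persistently excited trajectory determines the behavior of a controllable linear system \cite{Willems}, and a stabilizing gain can be computed from it by semidefinite programming \cite{DT20}.
Inexact data require more care.
The unregularized SDP for linear quadratic regulation can return the zero gain under arbitrarily small noise \cite{Zeng}.
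To promote robustness, De Persis and Tesi \cite{DT21} add a trace penalty to its objective.

Inexact data are unavoidable when measurements cross a channel of finite rate \cite{Nair}.
Li and Yang \cite{LY} apply the regularized SDP to quantized states.
Their main result \cite[Th.~2]{LY} assumes controllability, persistent excitation of order $n+1$, and a sufficiently small quantization error.
It states that the data matrix has full row rank, the SDP is feasible, and every optimal solution is stabilizing.
Under a smaller error bound, every optimal solution also passes a stability test computable from the data \cite[Cor.~1]{LY}.

Their proof follows the pattern of \cite[Sec.~4 and~5]{DT21}, as does the proof of a related result for certainty-equivalence design \cite[Th.~4.2]{DTD}.
These are the closest arguments known to us.
A candidate solution is built from a stabilizing gain, its Lyapunov equation, and the pseudoinverse of the perturbed data.
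It is then rescaled by a free parameter to absorb a matrix residual.
Next, the gain and the decision variables of an optimal solution are bounded separately in order to control a second residual.
In \cite{LY}, the stability test takes a third estimate.

We replace these steps by two observations.

First, the SDP is feasible as soon as some $W\succeq0$ satisfies $\hat X_0W\hat X_0^\top-\hat X_1W\hat X_1^\top\succeq I$, where $\hat X_0,\hat X_1$ hold the quantized states and their successors.
This condition contains no equality constraint and no inverse.
One matrix $W$, chosen from the exact data with some slack, therefore works for all small errors.
It is obtained by steering the coordinate vectors to the origin and telescoping a sum, so no reference gain or Lyapunov equation is needed.

Second, a feasible solution passes the stability test whenever its objective value times the error bound is small.
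This follows from the arithmetic--geometric mean (AM--GM) inequality and needs no bound on the gain.
Together, the two observations prove the theorem and the corollary of \cite{LY} at once.

The first observation adapts the covariance formulation of linear quadratic control \cite{Gattami,Cohen}, which has been used for data-driven design in \cite{Rotulo}.
Its proof is the Schur complement step of \cite[Th.~4.2]{Cohen}, carried out on the coefficients that combine the data columns.
For known models, the link between steering to the origin and feasibility also goes back to \cite{Cohen}; see \cite[Sec.~2.3]{ChenHazan}.
What we add is the use of this formulation to keep the candidate fixed under perturbation, and the criterion based on the objective value.
We include proofs of the known facts that we need, so the argument relies only on elementary linear algebra.

Section~\ref{sec:pre} describes the setting.
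Section~\ref{sec:ddc} proves the main theorem.
Section~\ref{sec:stab}, which is not needed for that proof, rederives the convergence theorem \cite[Th.~3]{LY}.
Section~\ref{sec:end} concludes.

\emph{Notation:}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_\infty$ for the maximum norm of a vector, and $\|\cdot\|_\rmF$ for the Frobenius norm.
If $G$ has full row rank, then $\smin(G):=\min_{\|v\|=1}\|v^\top G\|>0$, and $G^+:=G^\top(GG^\top)^{-1}$ is a right inverse of norm $1/\smin(G)$.
The semidefinite order on symmetric matrices is denoted by $\preceq$.
A matrix is Schur stable if its spectral radius is less than one.

\section{Problem formulation}\label{sec:pre}
We work in the setting of \cite{LY}.
The system is
\begin{equation}\label{eq:sys}
	x(k+1)=Ax(k)+Bu(k),\qquad x(k)\in\R^n,\quad u(k)\in\R^m.
\end{equation}
The designer does not know $A$ or $B$, but knows positive numbers $\alpha\geq\|A\|$, $\beta\geq\|B\|$, and $E_0\geq\|x(0)\|_\infty$.
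A gain is computed from measurements at times $0,\ldots,T$, and is used for feedback from time $T+1$ on.

\subsection{Quantization scheme}
At time $k$, the cube $\{x:\|x\|_\infty\leq E_k\}$ is cut into $N_k^n$ congruent cubes.
If $x(k)$ lies in one of them, its center is reported as $\hat x(k)$.
Thus the error $d(k):=\hat x(k)-x(k)$ obeys
\begin{equation}\label{eq:quant}
	\|x(k)\|_\infty\leq E_k\quad\Longrightarrow\quad\|d(k)\|_\infty\leq E_k/N_k.
\end{equation}

\section{Data-driven controller design}\label{sec:ddc}

\subsection{Data-driven control preliminaries}
For $i=0,1$, let $X_i:=[\,x(i)\ \cdots\ x(i+T-1)\,]$.
Form $\hat X_i$, $D_i$, and $U_0$ in the same way from $\hat x$, $d$, and $u$, and set
\[
	Z:=\begin{bmatrix}U_0\\X_0\end{bmatrix},\qquad
	\hat Z:=\begin{bmatrix}U_0\\\hat X_0\end{bmatrix}.
\]
Let $H$ be the Hankel matrix whose columns stack $u(k),\ldots,u(k+n)$, for $k=0,\ldots,T-n-1$.
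The input is \emph{persistently exciting (PE) of order $n+1$} if $H$ has full row rank.

The following lemma is known.
The rank statement is from \cite[Cor.~2]{Willems}, and quantitative versions appear in \cite{Coulson,Berberich}.
We recall the Cayley--Hamilton proof of \cite{GreenMoore,Berberich}.

\begin{lem}\label{lem:rank}
If $(A,B)$ is controllable and the input is PE of order $n+1$, then $Z$ has full row rank.
Moreover, $\smin(Z)\geq\sigma$ for some $\sigma>0$ that depends only on $A$, $B$, and $\smin(H)$.
\end{lem}
\begin{proof}
Let $\sum_{j=0}^nc_js^j$, with $c_n=1$, be the characteristic polynomial of $A$.
Let $Z_j$ consist of the columns of $Z$ for times $j,\ldots,j+T-n-1$.
Since $x(k+j)=A^jx(k)+\sum_{i<j}A^{j-1-i}Bu(k+i)$, the Cayley--Hamilton theorem gives
\[
	\sum_{j=0}^nc_jZ_j=\Gamma H,\qquad
	\Gamma:=\begin{bmatrix}c_0I&\cdots&c_{n-1}I&I\\G_0&\cdots&G_{n-1}&0\end{bmatrix},\qquad
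	G_i:=\sum_{j=i+1}^nc_jA^{j-1-i}B.
\]
The blocks $G_{n-1}=B$, $G_{n-2}=AB+c_{n-1}B,\ \ldots$ have the same joint column space as $B,AB,\ldots,A^{n-1}B$, so $\Gamma$ has full row rank.
For every unit vector $v$,
\[
	0<\smin(\Gamma)\smin(H)\leq\|v^\top\Gamma H\|\leq\|v^\top Z\|\sum_{j=0}^n|c_j|.
\]
Take $\sigma:=\smin(\Gamma)\smin(H)/\sum_j|c_j|$.
\end{proof}

\subsection{Quantized data collection}\label{ssec:collect}
Fix a tolerance $\delta>0$ and an input sequence with $\|u(k)\|\leq\bar u$ for $k<T$.
The rules in \cite{LY} are $N_k:=\lceil E_k/\delta\rceil$ for $k\leq T$ and $E_{k+1}:=\alpha R_k+\beta\bar u$ for $k<T$, where $R_k$ is either $\sqrt nE_k$ or $\|\hat x(k)\|+\sqrt n\delta$.
By \eqref{eq:quant} and induction, $\|d(k)\|_\infty\leq\delta$ and $\|x(k)\|\leq R_k$ for all $k\leq T$.
The rest of this section uses only the consequence
\begin{equation}\label{eq:err}
	\|D_0\|,\ \|D_1\|\leq\nu:=\sqrt{nT}\,\delta.
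\end{equation}
With $\Delta:=D_1-AD_0$, it follows that
\begin{equation}\label{eq:data}
	A\hat X_0+BU_0=\hat X_1-\Delta,\qquad\|\Delta\|\leq\hat\delta:=(\alpha+1)\nu.
\end{equation}

\subsection{Data-driven controller synthesis}
Fix a weight $\omega>0$.
The SDP of \cite{LY} minimizes $\gamma$ over $\gamma\in\R$, $Q\in\R^{T\times n}$, and symmetric $P,L,W$, subject to
\begin{subequations}\label{eq:sdp}
\begin{align}
	&P\succeq I,\qquad\hat X_0Q=P,\label{eq:sdp-p}\\
	&QP^{-1}Q^\top\preceq W,\label{eq:sdp-w}\\
	&U_0QP^{-1}Q^\top U_0^\top\preceq L,\label{eq:sdp-l}\\
	&\hat X_1QP^{-1}Q^\top\hat X_1^\top\preceq P-I,\label{eq:sdp-lya}\\
	&\tr P+\tr L+\omega\tr W\leq\gamma.\label{eq:sdp-cost}
\end{align}
\end{subequations}
To each feasible solution we associate
\[
	K:=U_0QP^{-1},\qquad M:=QP^{-1}Q^\top,\qquad
	\eta_1:=1-\hat\delta^2\|M\|-2\hat\delta\|\hat X_1M\|.
\]
The stability test is the condition $\eta_1>0$.
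It appears in \cite[Th.~1]{LY} and, for process noise, in \cite[Sec.~V-E]{DTD}.
We repeat its standard justification.

\begin{thm}\label{thm:test}
Every feasible solution of \eqref{eq:sdp} satisfies
\begin{equation}\label{eq:lya}
	(A+BK)P(A+BK)^\top\preceq P-\eta_1I.
\end{equation}
In particular, $A+BK$ is Schur stable if $\eta_1>0$.
\end{thm}
\begin{proof}
By \eqref{eq:data} and \eqref{eq:sdp-p}, $(A+BK)P=(\hat X_1-\Delta)Q$.
The left side of \eqref{eq:lya} therefore equals
\[
	(\hat X_1-\Delta)M(\hat X_1-\Delta)^\top\preceq\hat X_1M\hat X_1^\top+(1-\eta_1)I\preceq P-\eta_1I.
\]
If $\eta_1>0$ and $v^*(A+BK)=\lambda v^*$ with $v\neq0$, then $|\lambda|^2v^*Pv<v^*Pv$, so $|\lambda|<1$.
\end{proof}

The main theorem below contains both \cite[Th.~2]{LY} and \cite[Cor.~1]{LY}.

\begin{thm}\label{thm:main}
Let $(A,B)$ be controllable, let the input be PE of order $n+1$, and let $\omega>0$.
There is $\delta^*>0$, depending only on $A$, $B$, $\alpha$, $\omega$, $T$, and $\smin(H)$, such that the following hold whenever $\delta\leq\delta^*$:
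\begin{enumerate}
	\item $\rank\hat Z=n+m$;
	\item the SDP \eqref{eq:sdp} is feasible;
	\item every optimal solution has $\eta_1\geq1/4$, and its gain makes $A+BK$ Schur stable.
\end{enumerate}
\end{thm}

A formula for $\delta^*$ is given in \eqref{eq:threshold}.
Optimal solutions exist whenever the SDP is feasible, because the feasible points with $\gamma$ at most a given constant form a compact set.

\subsection{Proof of Theorem~\ref{thm:main}}
We prove the two observations from the introduction and then apply them to a matrix built from the exact data.

\subsubsection{Feasibility from a single inequality}
\begin{lem}\label{lem:gram}
Let $F$ be a matrix with $T$ rows such that
\begin{equation}\label{eq:gram}
	\hat X_0FF^\top\hat X_0^\top-\hat X_1FF^\top\hat X_1^\top\succeq I.
\end{equation}
Then \eqref{eq:sdp} has a feasible solution with $\gamma=\|\hat ZF\|_\rmF^2+\omega\|F\|_\rmF^2$.
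\end{lem}
\begin{proof}
Set $W:=FF^\top$, $Q:=W\hat X_0^\top$, $P:=\hat X_0W\hat X_0^\top$, and $L:=U_0WU_0^\top$.
Then \eqref{eq:sdp-p} and \eqref{eq:sdp-cost} hold.
Moreover, $QP^{-1}Q^\top=F\Pi F^\top$, where $\Pi:=(\hat X_0F)^\top P^{-1}(\hat X_0F)$ is an orthogonal projection.
This gives \eqref{eq:sdp-w}.
Congruence by $U_0$ then gives \eqref{eq:sdp-l}, and congruence by $\hat X_1$ together with \eqref{eq:gram} gives \eqref{eq:sdp-lya}.
\end{proof}

\subsubsection{Stability from the objective value}
\begin{lem}\label{lem:cost}
Every feasible solution of \eqref{eq:sdp} with $\hat\delta\gamma\leq\sqrt\omega$ satisfies $\eta_1\geq1-\hat\delta\gamma/\sqrt\omega$.
\end{lem}
\begin{proof}
Put $s:=\hat\delta/\sqrt\omega$, $p:=\|P\|-1\geq0$, and $w:=\omega\|M\|$.
By \eqref{eq:sdp-w}, \eqref{eq:sdp-l}, and \eqref{eq:sdp-cost}, we have $1+p+w\leq\gamma$, and in particular $sw\leq1$.
By \eqref{eq:sdp-lya}, $\|\hat X_1M\|\leq\|\hat X_1M^{1/2}\|\,\|M^{1/2}\|\leq\sqrt{pw/\omega}$.
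The AM--GM inequality now gives
\[
	1-\eta_1\leq s\bigl(sw+2\sqrt{pw}\bigr)\leq s(1+p+w)\leq s\gamma.\qedhere
\]
\end{proof}

\subsubsection{Error bound and completion of the proof}
By controllability, there are $V_0,\ldots,V_{n-1}\in\R^{m\times n}$ that steer $Y_{k+1}=AY_k+BV_k$ from $Y_0=I$ to $Y_n=0$.
Fix such a choice, take $\sigma$ from Lemma~\ref{lem:rank}, and let
\[
	\Phi:=\begin{bmatrix}V_0&\cdots&V_{n-1}\\Y_0&\cdots&Y_{n-1}\end{bmatrix},\qquad
	J:=\|\Phi\|_\rmF^2\geq1,\qquad F:=Z^+\Phi.
\]
Then $ZF=\Phi$ and $\|F\|_\rmF\leq\sqrt J/\sigma$.
Since $X_0F=[\,Y_0\ \cdots\ Y_{n-1}\,]$ and $X_1F=[\,B\ \ A\,]\Phi=[\,Y_1\ \cdots\ Y_n\,]$, telescoping gives
\begin{equation}\label{eq:tele}
	X_0FF^\top X_0^\top-X_1FF^\top X_1^\top=Y_0Y_0^\top-Y_nY_n^\top=I.
\end{equation}

The matrix $F$ does not depend on the quantization errors.
By continuity, for all small $\delta$ the matrix $\hat Z$ has full row rank and $\sqrt2F$ satisfies \eqref{eq:gram}.
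Lemma~\ref{lem:gram} then bounds the optimal value uniformly in $\delta$, and Lemma~\ref{lem:cost} shows that $\eta_1\to1$ as $\delta\to0$, uniformly over optimal solutions.
With Theorem~\ref{thm:test}, this already proves all three assertions for sufficiently small $\delta$.

To obtain the stated dependence of $\delta^*$, we quantify the continuity step.
Let
\begin{equation}\label{eq:threshold}
	\chi:=J\Bigl(1+\frac{\omega}{\sigma^2}\Bigr),\qquad
	\delta^*:=\frac{\sqrt\omega}{4\sqrt{nT}\,(\alpha+1)\,\chi},
\end{equation}
and suppose that $\delta\leq\delta^*$, that is, $\hat\delta\chi\leq\sqrt\omega/4$.
Since $\chi\geq2J\sqrt\omega/\sigma$, we have $\nu\leq\hat\delta\leq\sigma/(8J)$.
Hence $\|\hat Z-Z\|<\sigma$, which proves the first assertion.
We also get
\[
	\|D_iF\|_\rmF\leq\nu\|F\|_\rmF\leq e:=\frac1{8\sqrt J},\qquad i=0,1.
\]
For a unit vector $v\in\R^n$, put $a_i:=\|v^\top X_iF\|$.
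By \eqref{eq:tele}, $a_0^2-a_1^2=1$.
Thus $a_1\leq a_0\leq\sqrt J$ and $a_0\geq1>e$, so
\[
	\|v^\top\hat X_0F\|^2-\|v^\top\hat X_1F\|^2\geq(a_0-e)^2-(a_1+e)^2=1-2e(a_0+a_1)\geq\tfrac12.
\]
Lemma~\ref{lem:gram} therefore applies to $\sqrt2F$.
As $e\leq\sqrt J/8$, it yields a feasible solution with
\[
	\gamma\leq2(\sqrt J+e)^2+2\omega J/\sigma^2\leq3\chi.
\]
Every optimal solution consequently has $\hat\delta\gamma/\sqrt\omega\leq3/4$.
Lemma~\ref{lem:cost} gives $\eta_1\geq1/4$, and Theorem~\ref{thm:test} gives Schur stability.\qed

\begin{rmk}[Size of the threshold]
The statements in \cite{LY} assert that a threshold exists, and their proofs supply values that can be compared with \eqref{eq:threshold}.
Our proof allows any positive lower bound $\sigma$ on $\smin(Z)$ and any $\Phi$ for which the left side of \eqref{eq:tele} equals $I$.
Take the lower bound used in \cite{LY} and $\Phi=[\,K_*^\top\ \ I\,]^\top P_*^{1/2}$, where $K_*$ is their stabilizing reference gain and $P_*=I+(A+BK_*)P_*(A+BK_*)^\top$.
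Then our $\chi$ is at most the constant in \cite[Eq.~(27)]{LY}, and their threshold for the stability test \cite[Eq.~(30)--(31)]{LY} is at most
\[
	\frac{4\,\delta^*}{\|[\,B\ \ A\,]\|\sqrt\chi}.
\]
Their threshold for stability alone \cite[Eq.~(28)--(29)]{LY} obeys the same bound with $\alpha$ replaced by $\|A\|$ in \eqref{eq:threshold}.
Our stability conclusion permits this replacement too, since $\alpha$ does not occur in \eqref{eq:err} or \eqref{eq:sdp}.
So our threshold is at least as large as theirs whenever $\|[\,B\ \ A\,]\|^2\chi\geq16$.
We make no comparison in the remaining case.
\end{rmk}

\section{Quantized feedback stabilization}\label{sec:stab}
The second stage in \cite{LY} uses a zooming quantizer in the sense of \cite{BL}.
Its analysis becomes shorter if the usual invariant-ellipsoid argument is applied to the Lyapunov norm instead of its square.

\subsection{Quantized state feedback implementation}\label{ssec:impl}
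Fix a feasible solution of \eqref{eq:sdp} with $\eta_1>0$.
Let $\lmax\geq\lmin\geq1$ be the extreme eigenvalues of $P$, and put $\kappa:=\lmax/\lmin$ and $h:=\eta_1/\lmax$.
Since $\hat X_0M\hat X_0^\top=P$, we have $M\neq0$, so $\eta_1<1$ and $0<h<1$.
Following \cite{LY}, set $u(T):=0$ and $E_{T+1}:=\alpha\sqrt{n\kappa}\,R_T$, with $R_T$ as in Section~\ref{ssec:collect}.
For a positive integer $N_s$ and a factor $\mu>0$, use
\[
	u(k)=K\hat x(k),\qquad N_k=N_s,\qquad E_{k+1}=\mu E_k,\qquad k\geq T+1.
\]

\subsection{Exponential convergence}
\begin{thm}\label{thm:conv}
In the setting of Section~\ref{ssec:impl}, let
\[
	\rho:=\min\bigl\{\sqrt{1-h},\ (\alpha+\beta\|K\|)\sqrt\kappa\bigr\},\qquad
	\mu_0:=\rho+\frac{\beta\|K\|\sqrt{n\kappa}}{N_s}.
\]
If $\mu\geq\mu_0$, then
\begin{equation}\label{eq:conv}
	\|x(k)\|_\infty\leq E_k=\mu^{k-T-1}E_{T+1}\qquad\text{for all }k\geq T+1.
\end{equation}
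In particular, one can take $\mu<1$ when $N_s>\beta\|K\|\sqrt{n\kappa}/(1-\rho)$.
\end{thm}
\begin{proof}
The norm $|x|:=\lmax^{1/2}\|P^{-1/2}x\|$ satisfies $\|x\|_\infty\leq\|x\|\leq|x|\leq\sqrt\kappa\|x\|$.
The induced norm of $A+BK$ is $\|P^{-1/2}(A+BK)P^{1/2}\|$.
This is at most $\sqrt\kappa\|A+BK\|$, and at most $\sqrt{1-h}$ by \eqref{eq:lya} and $P-\eta_1I\preceq(1-h)P$.
Hence it is at most $\rho$.

Initially, $|x(T+1)|\leq\sqrt\kappa\,\alpha R_T\leq E_{T+1}$.
If $|x(k)|\leq E_k$ for some $k\geq T+1$, then \eqref{eq:quant} applies and
\[
	|x(k+1)|\leq|(A+BK)x(k)|+|BKd(k)|\leq\rho E_k+\sqrt\kappa\,\beta\|K\|\frac{\sqrt nE_k}{N_s}=\mu_0E_k\leq E_{k+1}.
\]
Induction proves \eqref{eq:conv}.
\end{proof}

To recover \cite[Th.~3]{LY} with its original constants, it remains to check that its rate is never smaller than $\mu_0$.
Those constants are $\theta:=(\alpha+\beta\|K\|)\beta\|K\|\kappa$, $\phi:=\beta^2\|K\|^2/\lmin$, and
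\[
	N^*_\varepsilon:=\sqrt{n\lmax(\kappa y^2-\varepsilon)},\qquad\text{where}\quad
	y:=\frac{\lmax^{1/2}}{\eta_1}\Bigl(\theta+\sqrt{\theta^2+\eta_1(\phi+\varepsilon)}\Bigr),\quad\varepsilon\geq0.
\]

\begin{cor}
In the setting of Section~\ref{ssec:impl}, suppose that $N_s>N^*_0$.
Then $N^*_0<N^*_\varepsilon<N_s$ for some $\varepsilon>0$.
For every such $\varepsilon$, the choice
\[
	\mu:=\sqrt{\max\bigl\{(N^*_\varepsilon/N_s)^2,\ 1-n\varepsilon\lmax/N_s^2\bigr\}}
\]
satisfies $\mu_0\leq\mu<1$, and hence \eqref{eq:conv} holds.
\end{cor}
\begin{proof}
With $\tau:=\theta/\lmax^{1/2}$, the definition of $y$ gives $hy^2-2\tau y=\phi+\varepsilon$ and $hy\geq2\tau$.
Thus $\kappa y^2-\varepsilon=(\kappa-h)y^2+2\tau y+\phi$ is nonnegative, continuous, and strictly increasing in $\varepsilon$.
So a suitable $\varepsilon$ exists, and $\mu<1$ for each such $\varepsilon$.

Let $b:=(n\lmax)^{1/2}/N_s$.
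Then $\mu_0=\rho+b\sqrt\phi$, where $\rho^2\leq1-h$ and $\rho\sqrt\phi\leq\tau$.
Therefore
\[
	\mu_0^2+\varepsilon b^2\leq1-h+2\tau b+(\phi+\varepsilon)b^2=1+(by-1)\bigl(h(by+1)-2\tau b\bigr).
\]
The last factor lies in $[0,by+1]$.
The right side is thus at most $\max\{1,b^2y^2\}\leq\max\{1,\kappa b^2y^2\}=\mu^2+\varepsilon b^2$.
\end{proof}

\section{Conclusion}\label{sec:end}
Under controllability and persistent excitation, one Gram matrix taken from the exact data keeps the regularized SDP feasible, at bounded cost, for all sufficiently small quantization errors.
For such errors, bounded cost implies the stability test.
This proves the design theorem of Li and Yang and its corollary in a single argument.
Since that argument uses only the bound \eqref{eq:err}, it applies equally to state measurement errors that do not come from quantization.

{\footnotesize
\begin{thebibliography}{99}
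\bibitem{Willems}
J.~C. Willems, P.~Rapisarda, I.~Markovsky, and B.~L.~M. De~Moor, ``A note on persistency of excitation,'' \emph{Systems \& Control Letters}, vol.~54, no.~4, pp.~325--329, 2005.

\bibitem{DT20}
C.~De~Persis and P.~Tesi, ``Formulas for data-driven control: Stabilization, optimality, and robustness,'' \emph{IEEE Transactions on Automatic Control}, vol.~65, no.~3, pp.~909--924, 2020.

\bibitem{Zeng}
X.~Zeng, L.~Bako, and N.~Ozay, ``Noise sensitivity of the semidefinite programs for direct data-driven LQR,'' arXiv:2412.19705.

\bibitem{DT21}
C.~De~Persis and P.~Tesi, ``Low-complexity learning of linear quadratic regulators from noisy data,'' \emph{Automatica}, vol.~128, 109548, 2021.

\bibitem{Nair}
G.~N. Nair, F.~Fagnani, S.~Zampieri, and R.~J. Evans, ``Feedback control under data rate constraints: An overview,'' \emph{Proceedings of the IEEE}, vol.~95, no.~1, pp.~108--137, 2007.

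\bibitem{LY}
Z.~Li and G.~Yang, ``Data-driven control of linear systems using quantized data,'' arXiv:2610.05724, 2026.

\bibitem{DTD}
F.~D\"orfler, P.~Tesi, and C.~De~Persis, ``On the certainty-equivalence approach to direct data-driven LQR design,'' arXiv:2109.06643.

\bibitem{Gattami}
A.~Gattami, ``Generalized linear quadratic control,'' \emph{IEEE Transactions on Automatic Control}, vol.~55, no.~1, pp.~131--136, 2010.

\bibitem{Cohen}
A.~Cohen, A.~Hassidim, T.~Koren, N.~Lazic, Y.~Mansour, and K.~Talwar, ``Online linear quadratic control,'' in \emph{International Conference on Machine Learning}, 2018; arXiv:1806.07104.

\bibitem{Rotulo}
M.~Rotulo, C.~De~Persis, and P.~Tesi, ``Data-driven linear quadratic regulation via semidefinite programming,'' arXiv:1911.07767.

\bibitem{ChenHazan}
X.~Chen and E.~Hazan, ``Black-box control for linear dynamical systems,'' arXiv:2007.06650.

\bibitem{Coulson}
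J.~Coulson, H.~J. van Waarde, J.~Lygeros, and F.~D\"orfler, ``A quantitative notion of persistency of excitation and the robust fundamental lemma,'' \emph{IEEE Control Systems Letters}, vol.~7, pp.~1243--1248, 2023.

\bibitem{Berberich}
J.~Berberich, A.~Iannelli, A.~Padoan, J.~Coulson, F.~D\"orfler, and F.~Allg\"ower, ``A quantitative and constructive proof of Willems' Fundamental Lemma and its implications,'' in \emph{American Control Conference}, 2023; arXiv:2208.00905.

\bibitem{GreenMoore}
M.~Green and J.~B. Moore, ``Persistence of excitation in linear systems,'' \emph{Systems \& Control Letters}, vol.~7, pp.~351--360, 1986.

\bibitem{BL}
R.~W. Brockett and D.~Liberzon, ``Quantized feedback stabilization of linear systems,'' \emph{IEEE Transactions on Automatic Control}, vol.~45, no.~7, pp.~1279--1289, 2000.
\end{thebibliography}
}

\end{document}
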